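# Can Training Stay Flat and Still Memorize? Sharpness Barriers for Logistic Loss in Univariate Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under logistic loss, a univariate two-layer ReLU network has flat solutions that generalize and flat solutions that memorize noise. Qiao and Wang (2025) exclude the second kind by assumption, and suggest that gradient descent meets the edge of stability before it can reach them. We show that it need not meet any sharpness barrier. For every step size $\eta\le8$, we construct an arbitrarily small initialization and an arbitrarily small linear perturbation of the loss, both independent of the labels. With them, gradient descent memorizes every labeling of $n$ points, and the sharpness never exceeds $1/4+O(\log n/n)$. We also determine when a barrier does exist. For leaky ReLU with leak $\alpha$ and equally spaced noisy data, the lowest peak sharpness of a loss-decreasing path from the origin to interpolation is $\Theta(1+\alpha^2n^2\log(1/\alpha))$. Finally, we prove that flatness delays memorization by stable, unperturbed gradient descent for $\Omega(n^3/\sqrt{\log n})$ steps.

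## 1 Introduction

Gradient descent (GD) with step size $\eta$ tends to stay where the sharpness, the top eigenvalue of the Hessian, is at most about $2/\eta$ (Wu et al., 2018; Cohen et al., 2021). For univariate ReLU networks with square loss, this constraint prevents overfitting in the interior of the data (Qiao et al., 2024). Qiao and Wang (2025) showed that logistic loss is different: a network that fits noise with enough confidence is arbitrarily flat. Their excess risk theorem therefore assumes "weak generalization", meaning that the excess risk already tends to zero.

One would like to derive this assumption from the fact that the whole trajectory is flat. There is a natural reason to expect this. A network that fits $n$ noisy labels with all margins equal to one has sharpness $\Omega(n^2)$, so a ridge appears to separate the initialization from the flat interpolators. Qiao and Wang (2025, Remark D.3) explain their experiments in this spirit. Di Carlo et al. (2025) suggest that curvature barriers may also shield generalizing solutions in deep networks.

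**Our contributions.** We determine the height of this ridge, and with it how far the argument can go.

1. GD can go around the ridge (Theorem 3.1). After an arbitrarily small linear perturbation, which leaves the Hessian unchanged, it memorizes every labeling at sharpness $1/4+o(1)$. The constant $1/4$ is optimal.
2. Any two ReLU networks, padded with zero neurons, are joined by a path that raises the Gauss–Newton sharpness by at most $2/n$. The order $1/n$ is optimal (Theorem 3.2).
3. With leak $\alpha$, the barrier has exact order $1+\alpha^2n^2\log(1/\alpha)$ (Theorem 3.3). The ridge argument thus works for each fixed leak and fails for ReLU.
4. Along flat, stable, unperturbed GD, $\|\theta_T\|^2=\widetilde O(T^{2/3})$ for nearly $n^3$ steps (Theorem 3.5). On that horizon, this supplies the norm hypothesis of Qiao and Wang (2025, Corollary 3.3).

**Technical Novelty.** A confidently fitted point contributes almost no curvature, so the effective boundary of the data moves inward as points are memorized. Neurons facing away from the remaining points can then be very large at no cost. We make GD advance such a front by itself. The perturbation brings inactive neurons to the data at widely separated times, and GD learns their output weights from the labels.

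### 1.1 Disclaimers and Limitations

The perturbation in Theorem 3.1 is designed from the inputs, and memorization takes time at least exponential in $n$. The theorem limits what can be proved for all time. It does not predict a typical run. Whether unperturbed GD can memorize noise from a small initialization while staying flat remains open, and we do not show that the exponent in Theorem 3.5 is tight. Theorems 3.1 and 3.2 allow any distinct inputs, while the remaining results use equally spaced inputs.

### 1.2 Related Work

**Flatness in function space.** Mulayoff et al. (2021) bounded a weighted total variation by the sharpness. Lemma A.3 is a variant of their argument and of its logistic version in Qiao and Wang (2025). Liang et al. (2025a,b) exploited the low curvature cost of rarely active neurons to obtain lower bounds and flat interpolators under square loss. We use that idea with a moving boundary. These earlier examples are single networks, and do not show that a flat trajectory reaches them.

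**Connectivity.** Low-loss paths between solutions are well studied (Freeman and Bruna, 2017; Draxler et al., 2018). Di Carlo et al. (2025) measured a rise in curvature along such paths. We know of no earlier matching bounds on the lowest possible sharpness peak.

**Training dynamics.** Large steps under logistic loss have been analyzed on linearly separable data (Wu et al., 2024) and on a three-point nonseparable dataset (Nguyen et al., 2026). Liu et al. (2020) reached poorly generalizing minima experimentally through adversarial initialization. Our construction uses the triangular interpolation scheme of Zhang et al. (2017), with one neuron per point. The approximate balance of layers used in Theorem 3.5 comes from Du et al. (2018).

## 2 Problem Setup

**Network and loss.** The inputs are $-1\le x_1<\dots<x_n\le1$ with $n\ge8$, and the labels are $y_i\in\{\pm1\}$. Write $\tilde x=(x,1)$, $u_j=(w_j,b_j)$ and
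$$f_\theta(x)=c+\sum_{j=1}^k a_j\phi(u_j\cdot\tilde x),\qquad \phi(z)=\max\{z,\alpha z\},\quad 0\le\alpha\le\tfrac12 .$$
Unless stated otherwise, $\alpha=0$, and GD uses $\phi'(0)=0$. With margins $\mu_i=y_if_\theta(x_i)$ and $\ell(\mu)=\log(1+e^{-\mu})$, the loss is $\mathcal L(\theta)=\frac1n\sum_i\ell(\mu_i)$. Let $\sigma$ be the sigmoid and $q_i=\sigma(-\mu_i)$.

**Sharpness.** Call $\theta$ *regular* if no $u_j\cdot\tilde x_i$ vanishes. At regular points,
$$\nabla^2\mathcal L=G-\frac1n\sum_i y_iq_i\nabla_\theta^2f_\theta(x_i),\qquad G=\frac1n\sum_i\sigma'(\mu_i)\nabla_\theta f_\theta(x_i)\nabla_\theta f_\theta(x_i)^\top .$$
Let $\lambda(\theta)$ and $\lambda_G(\theta)$ be the top eigenvalues of $\nabla^2\mathcal L$ and of the Gauss–Newton matrix $G$. Each $\nabla_\theta^2f_\theta(x_i)$ is block diagonal with norm at most $\|\tilde x_i\|$, so $|\lambda-\lambda_G|\le\sqrt2$. At other points we define both quantities by the upper limit over regular points. The lower bounds in Theorems 3.2 and 3.3 also hold for the lower limit. We call $\theta$ *flat* if $\lambda(\theta)\le2/\eta$.

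**Noisy data.** Partition $[-1,1]$ into consecutive intervals $J_1,\dots,J_9$ of equal length. The data are *$p$-noisy* if $x_i=-1+2(i-1)/(n-1)$ and each $J_r$ contains at least $pn$ disjoint triples of consecutive inputs with alternating labels.

In the label model of Qiao and Wang (2025), labels are independent with $\mathbb P(y_i=1)=\sigma(f_0(x_i))$ and $\|f_0\|_\infty\le B$. By Hoeffding's inequality, equally spaced data are then $p$-noisy with $p=\sigma(-B)^3/30$, with probability $1-e^{-\Omega(n)}$. The *excess risk* of $f$ is its expected loss on fresh labels at the same inputs, minus that of $f_0$.

## 3 Main Results

Section 3.1 gives the main example. Sections 3.2 and 3.3 describe the landscape that permits it. Section 3.4 shows what flatness still guarantees for unperturbed GD.

### 3.1 Gradient descent can memorize without becoming sharp

Consider GD on the objective $\mathcal L(\theta)-\langle\xi,\theta\rangle$, for a fixed vector $\xi$:
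$$\theta_{t+1}=\theta_t-\eta\big(\nabla\mathcal L(\theta_t)-\xi\big).\tag{1}$$

**Theorem 3.1.** *Fix the inputs, $\eta\in(0,8]$ and $\epsilon>0$, and let $k=n$. There exist $\theta_0$ and $\xi$, each of norm at most $\epsilon$ and with $f_{\theta_0}\equiv0$, such that for every $y\in\{\pm1\}^n$ the iterates (1) satisfy the following.*

1. *For all $t\ge0$, $\lambda(\theta_t)\le\frac14+C\frac{\log n}{n}$, where $C$ is an absolute constant.*
2. *The total increase of the loss is small: $\sum_{t\ge0}\big(\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)\big)_+\le\epsilon$.*
3. *For each $j$, $y_jf_{\theta_t}(x)\to+\infty$ at $x=x_j$ and on $[x_{j-1}+\epsilon,x_j-\epsilon]$, where $x_0=-1$. In particular, $\mathcal L(\theta_t)\to0$.*
4. *There is a time $t_*$ with $\mathcal L(\theta_{t_*})\le\epsilon$ and $|\langle\xi,\theta_t\rangle|\le\epsilon$ for all $t\le t_*$.*

The proof is in Appendix B. For $\eta<8$ and large $n$, every iterate lies strictly below the edge of stability. This range of step sizes is the largest possible, since $\partial_c^2\mathcal L=1/4$ whenever $f_\theta\equiv0$.

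If $f_0\equiv0$, the run starts at the Bayes predictor, and its excess risk tends to infinity. By item 3, the noise is also copied to almost the whole gap to the left of each input, so the overfitting affects new inputs too.

Hence weak generalization does not follow from a small initialization, flatness of every iterate and an almost monotone loss. No argument that tolerates a positive gradient error, however small, can give it for all time. By item 4, even the value of the objective changes by at most $\epsilon$ until the data are fitted. Square loss admits no such example, because its interpolators of noise are sharp (Qiao et al., 2024).

### 3.2 Flat ReLU networks are connected

The absence of a barrier does not depend on starting near the origin.

**Theorem 3.2.** *Let $\theta,\theta'$ be regular ReLU networks of the same width, and pad each with $6n$ zero neurons. They are joined by a continuous path on which*
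$$\lambda_G\le\max\{\lambda_G(\theta),\lambda_G(\theta')\}+\frac2n .$$
*If $f_\theta(x_i)f_{\theta'}(x_i)<0$ for some $i$, then at any width, every connecting path contains a point with $\lambda_G\ge\frac1{4n}$.*

The proof is in Appendix C. Confident networks with any sign pattern can have arbitrarily small $\lambda_G$, so the order $1/n$ is optimal. For the full Hessian, any two flat regular networks are connected within $\{\lambda\le2/\eta+4\}$. This includes a network that generalizes and the overfitting example of Qiao and Wang (2025, Theorem 3.1).

### 3.3 A leak creates a barrier

A *descent path* is a continuous curve from $\theta=0$ along which $\mathcal L$ is nonincreasing and tends to zero. Let $\mathrm{Bar}_\alpha$ be the infimum of $\sup\lambda$ over descent paths of all widths, with leak $\alpha$. We read $\alpha^2\log(1/\alpha)$ as $0$ at $\alpha=0$.

**Theorem 3.3.** *For $p$-noisy data and all $\alpha\in[0,\frac12]$,*
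$$\mathrm{Bar}_\alpha\asymp1+\alpha^2n^2\log(1/\alpha),$$
*with constants depending only on $p$. The upper bound is attained at width $3n$ by a path on which every margin is nondecreasing and $|a_j|=\|u_j\|$ for all $j$.*

The proof is in Appendix D. Gradient flow preserves the identity $|a_j|=\|u_j\|$. So for ReLU, adding this conservation law and exact monotonicity does not restore the barrier. For a fixed leak, the barrier has order $n^2$, and we obtain a total variation bound with no assumption on the excess risk or on $\|f_\theta\|_\infty$.

**Corollary 3.4.** *There is $C=C(p)$ such that the following holds for $p$-noisy data, $\alpha>0$ and $n^2>C(1+1/\eta)/\alpha^2$. If $\theta$ is joined to the origin by a path of flat networks with $\mathcal L\le\log2$, then $\int_{-1}^1|f_\theta''|\le C(1+1/\eta)/\alpha^2$.*

### 3.4 Flatness delays memorization

We return to ReLU and set $\xi=0$.

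**Theorem 3.5.** *Let the data be $p$-noisy, and run GD at any width from $\|\theta_0\|^2\le E$. Suppose that $\theta_0,\dots,\theta_{T-1}$ are regular and flat, have loss at most $1$, and satisfy $\sum_{t<T}\|\nabla\mathcal L(\theta_t)\|^2\le E$. There is $C=C(p,\eta,E)$ such that, if $3\le T\le n^3/(C\sqrt{\log n})$, then*
$$\|\theta_T\|^2\le C\,T^{2/3}(\log T)^{1/3}\qquad\text{and}\qquad\mathcal L(\theta_T)>p/10 .$$

The proof is in Appendix E. The gradient condition holds whenever each step lowers the loss by a fixed multiple of $\|\nabla\mathcal L\|^2$. By Cauchy–Schwarz, that condition alone gives $\|\theta_T\|^2=O(T)$, which excludes memorization for order $n^2$ steps. Flatness gains almost another factor of $n$. For $T\le n^{3-\beta}$ with $\beta>0$, we get $\|\theta_T\|=\widetilde O(n^{1-\beta/3})$, which gives hypothesis (3) of Qiao and Wang (2025, Corollary 3.3).

## 4 Conclusion

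For univariate ReLU networks under logistic loss, no sharpness barrier separates generalization from memorization. An arbitrarily small perturbation lets GD travel from one to the other while staying flat. Weak generalization for all time must therefore come from something beyond flatness of the trajectory. A leak in the activation restores the barrier, and a limit on training time restores control of the norm. The main open case is unperturbed GD beyond $n^3$ steps.

## References

- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar (2021). Gradient descent on neural networks typically occurs at the edge of stability. ICLR.
- L. Di Carlo, C. Goddard, D. J. Schwab (2025). Entropic confinement and mode connectivity in overparameterized neural networks. arXiv:2512.06297.
- F. Draxler, K. Veschgini, M. Salmhofer, F. Hamprecht (2018). Essentially no barriers in neural network energy landscape. ICML.
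- S. Du, W. Hu, J. Lee (2018). Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS.
- C. D. Freeman, J. Bruna (2017). Topology and geometry of half-rectified network optimization. ICLR.
- T. Liang, D. Qiao, Y.-X. Wang, R. Parhi (2025a). Stable minima of ReLU neural networks suffer from the curse of dimensionality: The neural shattering phenomenon. arXiv:2506.20779.
- T. Liang, A. Cloninger, R. Parhi, Y.-X. Wang (2025b). Generalization below the edge of stability: The role of data geometry. arXiv:2510.18120.
- S. Liu, D. Papailiopoulos, D. Achlioptas (2020). Bad global minima exist and SGD can reach them. NeurIPS.
- R. Mulayoff, T. Michaeli, D. Soudry (2021). The implicit bias of minima stability: A view from function space. NeurIPS.
- Q. Nguyen, R. Yadav, P. Mody, M. Schmidt (2026). A minimal ReLU classifier on non-linearly separable data: Convergence and implicit bias at and beyond the edge of stability. arXiv:2610.23007.
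- D. Qiao, Y.-X. Wang (2025). Does flatness imply generalization for logistic loss in univariate two-layer ReLU network? arXiv:2512.01473.
- D. Qiao, K. Zhang, E. Singh, D. Soudry, Y.-X. Wang (2024). Stable minima cannot overfit in univariate ReLU networks: Generalization by large step sizes. NeurIPS.
- J. Wu, P. Bartlett, M. Telgarsky, B. Yu (2024). Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. COLT.
- L. Wu, C. Ma, W. E (2018). How SGD selects the global minima in over-parameterized learning: A dynamical stability perspective. NeurIPS.
- C. Zhang, S. Bengio, M. Hardt, B. Recht, O. Vinyals (2017). Understanding deep learning requires rethinking generalization. ICLR.

## A Technical Lemmas

We use the elementary bounds
$$\tfrac14e^{-|\mu|}\le\sigma'(\mu)\le\min\{\tfrac14,\sigma(-|\mu|)\},\qquad \tfrac12\min\{1,e^{-\mu}\}\le\sigma(-\mu)\le e^{-\mu}.$$

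**Lemma A.1 (Hats).** *Let $\rho$ be a quarter of the smallest gap between inputs. For each $i$ and each sign, there is a three-neuron block depending continuously on an amplitude $s\ge0$. Its parameters vanish at $s=0$, it is regular for $s>0$, and it outputs $\pm s$ at $x_i$ and $0$ at every other input. Let $\Gamma_l$ be the squared norm of its parameter gradient at $x_l$. Either of the following can be arranged.*

1. *For $\alpha=0$: $\Gamma_l\le Cs/\rho^2$ for $l<i$, $\Gamma_i\le3s$, and $\Gamma_l=0$ for $l>i$.*
2. *For any $\alpha$: each neuron has $|a|=\|u\|$, all $\Gamma_l\le Cs/\rho$, and $\Gamma_l\le C\alpha^2s/\rho$ for $l>i$.*

*Proof.* Put $\tau(x)=1+(x_i-x)/\rho$ and consider $\phi(\tau)-2\phi(\tau-2)+\phi(\tau-4)$. The three arguments are all positive at $x_l$ for $l<i$ and all negative for $l>i$, so the sum vanishes there. At $x_i$ they equal $1,-1,-3$, and the sum is $1-\alpha$.

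Multiply both layers by $\sqrt{s/(1-\alpha)}$, and the outer layer by the chosen sign. A neuron's squared gradient is $\phi'(u\cdot\tilde x)^2\big((u\cdot\tilde x)^2+a^2\|\tilde x\|^2\big)$, which gives item 1. Each neuron has $|a|\|u\|\le Cs/\rho$, so rescaling it to $|a|=\|u\|$ gives item 2. ∎

Let $M=\sum_j|a_jw_j|$, and let $M_r$ be the same sum over neurons whose knot $-b_j/w_j$ lies in $J_r$. Set $V_r=\frac1n\sum_{x_i\in J_r}\sigma'(\mu_i)$.

**Lemma A.2 (Noise forces uncertainty).** *For $p$-noisy data, any $\alpha$ and $\mathcal L\le1$,*
$$V_r\ge\frac p4\exp\Big(-\frac{1+4M_r/n^2}{p}\Big).$$

*Proof.* For an alternating triple centered at $i$, the sum $\mu_{i-1}+2\mu_i+\mu_{i+1}$ equals, up to sign, the second difference of $f_\theta$. A neuron contributes to it only if its knot lies in $(x_{i-1},x_{i+1})$, and then by at most $4|a_jw_j|/n$. Summing over the disjoint triples in $J_r$,
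$$\sum|\mu_{i-1}+2\mu_i+\mu_{i+1}|\le4M_r/n.\tag{2}$$
Since $-\mu\le\ell(\mu)$, the value $|\mu_i|$ is at most the corresponding term of (2) plus the losses of the three points. Hence $\sum|\mu_i|\le4M_r/n+n$ over at least $pn$ centers. Apply $\sigma'(\mu)\ge\frac14e^{-|\mu|}$ and Jensen's inequality. ∎

**Lemma A.3 (Test directions).** *Let $\theta$ be regular, $\mathcal N$ a set of neurons and $\kappa>0$.*

1. *If $\phi'(u_j\cdot\tilde x_i)\ge\kappa$ for all $j\in\mathcal N$ and $i\in I$, then $\lambda_G\ge\kappa^2\sum_{\mathcal N}a_j^2\cdot\frac1n\sum_{I}\sigma'(\mu_i)$.*
2. *If $\phi'(u_j\cdot\tilde x)\ge\kappa$ for all $j\in\mathcal N$ and almost all $x\in J_r\cup J_{r+1}\cup J_{r+2}$, then $\lambda_G\ge\frac{\kappa^2}9\min\{V_r,V_{r+2}\}\sum_{\mathcal N}|a_jw_j|$.*

*Proof.* For item 1, take the Rayleigh quotient of $G$ in the direction $\delta b_j=a_j$, $j\in\mathcal N$. The derivative of $f_\theta(x_i)$ in this direction is at least $\kappa\sum_{\mathcal N}a_j^2$.

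For item 2, put $\omega=\sum_{\mathcal N}w_j^2$ and take $\delta a_j=w_j$. The directional derivative $\sum_{\mathcal N}w_j\phi(w_jx+b_j)$ has slope at least $\kappa\omega$ on the three intervals. Its absolute value is therefore at least $\kappa\omega/9$ on all of $J_r$ or on all of $J_{r+2}$. Thus $\lambda_G\ge\kappa^2\omega\min\{V_r,V_{r+2}\}/81$. Take the geometric mean with item 1 and apply Cauchy–Schwarz. ∎

## B Proof of Theorem 3.1

### B.1 Construction

Let $K$ be a sufficiently large even integer, depending on the inputs, $\eta$ and $\epsilon$. In this appendix, $C$ denotes absolute constants. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $K\to\infty$ with everything else fixed, uniformly in time and in the labels. Put
$$h=\frac\eta n\le1,\qquad\delta=e^{-\sqrt K},\qquad\nu_j=K^{-4(n+j)},\qquad S_j=\frac1{K\nu_j},\qquad T_j=\frac{K^2}{\nu_j}.$$
Then $T_j=K^3S_j$ and $S_{j+1}=KT_j$.

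Initialize $c=0$, $a_j=0$ and $u_j=(0,-4/K)$. Let the $u_j$-component of $\eta\xi$ be $\nu_j(-1,x_j+K^{-2})$, and let its other components vanish. Both $\|\theta_0\|$ and $\|\xi\|$ are $o(1)$.

Under the perturbation alone, $u_j$ would follow the line $\bar u_j(t)$ given by
$$\bar u_j(t)\cdot\tilde x=W_j(x_j-x)+Z_j-4/K,\qquad W_j=\nu_jt,\quad Z_j=t/T_j=K^{-2}W_j.$$
For $t\le S_j$ this is negative on $[-1,1]$. So up to time $S_j$, neuron $j$ is inactive everywhere, $a_j=0$ and $u_j=\bar u_j$.

Write $z_j=u_j\cdot\tilde x_j$. We prove by induction on time that, for every $j$:

- **(a)** $|a_j|\le K^{1/4}$ and $\|u_j-\bar u_j\|\le K^{-1/2}W_j$;
- **(b)** $y_ja_j\ge-\delta$ and $z_j\ge Z_j/2-4/K$;
- **(c)** $y_ja_j\ge K^{-1/4}$ from time $S_{j+1}$ on.

These hold at time $0$. In B.2–B.5, assume that they hold at all times $s\le t$.

### B.2 Memorized points are negligible

By (a), for $x\in[-1,1]$,
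$$\big|u_j\cdot\tilde x-W_j(x_j-x)+4/K\big|\le2K^{-1/2}W_j.\tag{3}$$
So the preactivation of neuron $j$ is at most $3W_j$, and it is negative at every $x_i$ with $i>j$.

Let $m_j=\mu_j-y_jc$. For $s\le S_{j+1}$, only neuron $j$ can be active at $x_j$, and $m_j=y_ja_j(z_j)_+\ge-3K^3\delta\ge-1$.

For $s\ge S_{j+1}$, call $x_j$ *memorized*. Then $Z_j\ge K$, so by (b) and (c), neuron $j$ contributes at least $K^{-1/4}Z_j/3$ to $m_j$. Later neurons contribute at most $3nK^{1/4}W_{j+1}=3nK^{-7/4}Z_j$ in absolute value. Hence
$$m_j\ge K^{-1/4}Z_j/4\qquad(s\ge S_{j+1}).\tag{4}$$

The output bias obeys $c_{s+1}=c_s+h\sum_iy_iq_i$, so it moves by at most $8$ per step. Since every $m_i\ge-1$, the terms pushing it away from zero total at most $8e^{1-|c_s|}$. It follows that $e^{|c_{s+1}|}\le e^{|c_s|}+C$, and so
$$e^{|c_s|}\le C(1+s).\tag{5}$$
Now $K^{-1/4}Z_j=K^{3/4}s/S_{j+1}$, and $S_{j+1}$ is a fixed power of $K$. Therefore
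$$\sum_{S_{j+1}\le s\le t}(K+s)^2\exp\big(|c_s|-K^{-1/4}Z_j(s)/4\big)\le K^{O(1)}e^{-K^{3/4}/4}\le\delta^2.\tag{6}$$
Also $\|\nabla_\theta f(x_i)\|=O(K+s)$ by (a). By (4) and (6), memorized points contribute at most $\delta$ to each of the loss, the Hessian and the parameter updates, even when summed over all times up to $t$.

### B.3 Dynamics of one neuron

Fix $j$, and write $z_s$ and $q_s$ for $z_j$ and $q_j$ at time $s$. Define
$$A_s=\sum_{r<s}hq_r(z_r)_+,\qquad U_s=\sum_{r<s}hq_rA_r\mathbf 1\{z_r>0\}.$$
Neuron $j$ is active at a point $x_i$ with $i<j$ only after time $S_j$, when that point is memorized. Thus, for $s\le t+1$,
$$|y_ja_j-A_s|\le\delta,\qquad\|u_j-\bar u_j-U_s\tilde x_j\|\le3\delta s.\tag{7}$$
The second bound holds because each step has error at most $3\delta$. Since $\delta=o(1/T_j)$, the same one-step estimate gives
$$z_{s+1}-z_s=\|\tilde x_j\|^2(U_{s+1}-U_s)+d_s,\qquad\frac1{2T_j}\le d_s\le\frac2{T_j}.\tag{8}$$
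So $z_s$ is increasing, and (b) holds at time $t+1$.

We claim that
$$U_s\le A_s\le(z_s)_+\le2A_s+2s/T_j.\tag{9}$$
While $z_s\le0$, we have $A_{s+1}=0$. Afterwards, (8) gives $z_{s+1}-A_{s+1}\ge(1-hq_s)(z_s-A_s)$. This proves the middle inequality. The first then follows term by term, and the last follows by summing (8).

The product $P_s=A_s(z_s)_+$ is nondecreasing, and
$$|m_j-P_s|\le3K^3\delta\le1\qquad(s\le\min\{t,S_{j+1}\}).\tag{10}$$

### B.4 Curvature at the point being learned

Let $\Lambda=\log n+11$, and let $s\le\min\{t,S_{j+1}\}$ throughout this subsection. We first show that the output bias cannot cancel the neuron:
$$-y_jc_s\le P_s/2+\Lambda.\tag{11}$$
This holds at $s=0$. Put $\chi=-y_jc_s$. If $\chi\le P_s/2+\log n+3$, one step of size at most $8$ preserves (11). Otherwise (10) gives $\mu_j\le P_s+1-\chi\le\chi-2\log n-5$, and so
$$q_s\ge\tfrac12\min\{1,e^{-\mu_j}\}\ge ne^{1-\chi}.$$
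Each point with label $-y_j$ has $q_i\le e^{1-\chi}$. Hence $\chi$ does not increase in this step, which proves (11).

By (10) and (11),
$$q_s\le\min\{1,e^{\Lambda+1-P_s/2}\},\qquad q_sP_s\le C\Lambda,\qquad q_sP_s^2\le C\Lambda^2.\tag{12}$$

We now prove the main estimate,
$$q_s(z_s)_+^2\le C\Lambda.\tag{13}$$
Write $T=T_j$. By (b), $z_r\ge1/5$ for $r\ge T/2$. So if $t\ge T$,
$$A_T\ge\frac{hT}{10}\min_{T/2\le r<T}q_r.\tag{14}$$

*Case 1: $s\le T$.* By (9), $(z_s)_+^2\le2P_s+2(z_s)_+$, so $(z_s)_+^2\le4P_s+4$. Apply (12).

*Case 2: $s>T$ and $A_T\ge\Lambda$.* Then $z_s\le P_s/\Lambda$. Apply (12).

*Case 3: $s>T$ and $A_T<\Lambda$.* By (14), some $r\in[T/2,T)$ has $q_r=O(1/T)$. By (9), $P_r\le\Lambda(2\Lambda+2)$. Therefore $y_jc_r\ge\log T-O(1)>\Lambda$.

Every neuron $l>j$ is still inactive at time $r$, so (11) for the index $l$ gives $-y_lc_r\le\Lambda$. Hence $y_l=y_j$ for all $l>j$. From time $r$ on, only memorized points can decrease $y_jc$, and they do so by at most $\delta$ in total. Thus $q_s=O(1/T)$. Since $z_s\le3K^3$ and $K^6=o(T)$, (13) follows.

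### B.5 Closing the induction

For (c), suppose $t+1\ge S_{j+1}$. If $A_T<1$, then (9) and (10) give $m_j\le5$ up to time $T$. By (5), $q_r\ge1/(CT)$ for $r<T$, so (14) gives $A_T\ge h/C$. Whether or not $A_T<1$, we conclude that $y_ja_j\ge h/C-\delta\ge K^{-1/4}$ at time $t+1$.

For (a), consider the increments of $A$ before time $S_{j+1}$. By (13), each is at most $\sqrt{C\Lambda}$. Once $A_s\ge\log K$, we have $P_s\ge\log^2K$, so by (12) the remaining ones total at most
$$3K^3S_{j+1}e^{\Lambda+1-(\log K)^2/2}=o(1).$$
Increments from time $S_{j+1}$ on total at most $\delta$. Hence $U_{t+1}\le A_{t+1}\le2\log K$, and (7) gives the bound on $a_j$.

By (8), $z_s$ cannot become positive before time $2T_j/K$. So either $U_{t+1}=0$ or $W_j\ge2K$ at time $t+1$. In both cases $\sqrt2\,U_{t+1}\le\frac12K^{-1/2}W_j$. Also $3\delta(t+1)\le\frac12K^{-1/2}W_j$. Now (7) gives the bound on $u_j$, and the induction is complete.

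### B.6 Putting everything together

*Item 1.* At time $t$, at most one index $j$ satisfies $S_j\le t<S_{j+1}$. Every other point is memorized or has no active neuron. Memorized points contribute at most $\delta$ to the norm of the Hessian. Points with no active neuron contribute at most $1/4$ in total, through $c$. The point $x_j$ contributes at most
$$\frac1n\Big(q_j\big(1+(z_j)_+^2+2a_j^2\big)+\sqrt2\Big)\le\frac{C\Lambda}n,$$
by (7), (9) and (13). These bounds hold whichever way a zero preactivation is resolved, so they cover nonregular iterates.

*Item 2.* Define $F(c,v)=\frac1n\sum_j\ell(y_jc+v_j)$. With $m=(m_j)_j$, we have $\mathcal L=F(c,m)$ and $c_{s+1}=c_s-\eta\,\partial_cF(c_s,m)$. Let $\mathbf P_s$ collect the products $P_s$ of all neurons. Let $e_s$ be the sum of the absolute changes in $F$ and $\partial_cF$ at time $s$ when $m$ is replaced by $\mathbf P_s$.

Up to time $S_{j+1}$, coordinate $j$ is controlled by (10). Afterwards, both $m_j$ and $P_s$ satisfy the lower bound (4), and (6) applies. So $\sum_se_s=o(1)$.

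The function $F$ is nonincreasing in $v$. In $c$ it is $1$-Lipschitz and $\frac14$-smooth, so an exact gradient step with $\eta\le8$ does not increase it. Thus $F(c_{s+1},\mathbf P_{s+1})\le F(c_s,\mathbf P_s)+\eta e_s$. This gives $\mathcal L(\theta_{s+1})-\mathcal L(\theta_s)\le e_{s+1}+9e_s$, and item 2 follows by summing.

*Item 3.* At $x_j$, use (4) and (5). For $x\in[x_{j-1}+\epsilon,x_j-\epsilon]$, (3) shows that the neurons $l<j$ are inactive. For large $t$, neuron $j$ contributes at least $K^{-1/4}(\epsilon W_j/2-1)$ to $y_jf(x)$, while later neurons contribute at most $3nK^{-15/4}W_j$ in absolute value. The difference grows linearly in $t$, whereas $|c_t|$ grows at most logarithmically.

*Item 4.* At $t_*=S_{n+1}=K^{8n+3}$ all points are memorized, so $\mathcal L\le\delta$. For $t\le t_*$, (a) gives $|\langle\xi,\theta_t\rangle|=O(\nu_1(1+\nu_1t_*))=O(K^{-5})$. ∎

## C Proof of Theorem 3.2

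Use the spare neurons for the $n$ hats of Lemma A.1(1) and their $n$ mirror images, which are inactive at the inputs to their left. Let $\gamma$ be large, with $O(\cdot)$ and $o(\cdot)$ referring to $\gamma\to\infty$. We connect $\theta$ to a network that depends only on $\gamma$. The same construction applies to $\theta'$.

*Step 1: make every point confident.* For $i=1,\dots,n$ in turn, raise hat $i$ from amplitude $0$ to $\gamma$, with the sign of $f_\theta(x_i)$. Use either sign if that value is zero.

The nonzero spectrum of $G$ is that of $D^{1/2}(Q_{\rm old}+Q_{\rm new})D^{1/2}$. Here $D=\mathrm{diag}(\sigma'(\mu_i)/n)$, and $Q_{\rm old},Q_{\rm new}$ are the Gram matrices of the gradients in the original and the spare parameters. The matrix $Q_{\rm old}$ is fixed and the entries of $D$ only decrease. So the old part has top eigenvalue at most $\lambda_G(\theta)$. While hat $i$ has amplitude $s$, the new part has trace at most
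$$\frac{3se^{-s}}n+O(\gamma e^{-\gamma})<\frac2n.$$

*Step 2: remove the original network.* Scale the original parameters to zero. Throughout, $|f(x_i)|\ge\gamma-O(1)$ and the squared gradients are $O(\gamma)$. Hence $\lambda_G=o(1)$.

*Step 3: make all signs positive.* To flip the sign at $x_i$, first transfer the amplitude of each hat $l>i$ continuously to its mirror image. The outputs at the inputs do not change, so $\lambda_G=o(1)$. Now only $c$ and hat $i$ have a nonzero gradient at $x_i$. Lower hat $i$ to zero and raise it with the opposite sign. During this move,
$$\operatorname{tr}G\le\frac{\sigma'(s)(1+3s)}n+o(1)<\frac2n.$$
Then transfer the amplitudes back.

The only nonregular neurons on this path are identically zero, and $G$ is continuous at such points. This proves the upper bound.

For the lower bound, any connecting path has a point where $f(x_i)=0$. There the diagonal entry of $G$ for $c$ is at least $1/(4n)$. ∎

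## D Proofs of Theorem 3.3 and Corollary 3.4

Constants in this appendix depend only on $p$.

**Upper bound.** Keep $c=0$ and use the hats of Lemma A.1(2), with signs $y_i$. Here $1/\rho\le2n$. Raise the hats to amplitude $\gamma$ one at a time, from left to right. While hat $i$ has amplitude $s$,
$$\operatorname{tr}G\le\underbrace{Cn^2\gamma e^{-\gamma}}_{l<i}+\underbrace{\tfrac Cn e^{-s}(1+ns+\alpha^2n^2\gamma)}_{l=i}+\underbrace{C(1+\alpha^2n^2\gamma)}_{l>i}.$$
Choose $\gamma=2\log(1/\max\{\alpha,n^{-2}\})>1$. The right side is then at most $C(1+\alpha^2n^2\log(1/\alpha))$.

Finally, raise all amplitudes together from $\gamma$ to infinity. At common amplitude $s$, the trace is at most $Cn^2se^{-s}$, which decreases for $s>1$. All margins are nondecreasing along the path, and $\lambda\le\operatorname{tr}G+\sqrt2$.

**Lower bound.** The origin has $\lambda\ge1/4$, which settles $\alpha=0$. Let $\alpha>0$. Along a descent path all margins tend to infinity, so $M\to\infty$ by (2). By continuity, some point has $M=\frac p8n^2\log(1/\alpha)$. Every regular network close enough to it satisfies
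$$\mathcal L\le1,\qquad\tfrac p{16}n^2\log(1/\alpha)\le M\le\tfrac p4n^2\log(1/\alpha).$$
For such a network, Lemma A.2 gives $V_r\ge\alpha/C$ for all $r$.

Suppose first that $M_4+M_6\ge n^2$. A neuron with its knot in $J_4\cup J_6$ has $\phi'=1$ almost everywhere on $J_1\cup J_2\cup J_3$ or on $J_7\cup J_8\cup J_9$. One of these two classes carries at least half of $M_4+M_6$. Lemma A.3(2) with $\kappa=1$ gives
$$\lambda_G\ge\alpha n^2/C\ge\alpha^2n^2\log(1/\alpha)/C.$$

Suppose instead that $M_4+M_6<n^2$. Then Lemma A.2 gives $V_4,V_6\ge1/C$. Lemma A.3(2), applied to all neurons with $\kappa=\alpha$ and $r=4$, gives
$$\lambda_G\ge\alpha^2M/C.\tag{15}$$

In both cases, $\mathrm{Bar}_\alpha\ge\max\{\frac14,\ \alpha^2n^2\log(1/\alpha)/C-\sqrt2\}$, which has the claimed order. ∎

**Proof of Corollary 3.4.** Inequality (15) holds at every regular network with $\mathcal L\le1$ and $M<n^2$. Passing to limits, every point of the path with $M<n^2$ has $M\le C(1+1/\eta)/\alpha^2<n^2$. Since $M$ is continuous and starts at zero, this bound holds along the whole path. Finally, $\int|f_\theta''|\le M$. ∎

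## E Proof of Theorem 3.5

Constants in this appendix depend on $p$, $\eta$ and $E$. Write $g=\nabla\mathcal L$.

By homogeneity, $a_j\partial_{a_j}\mathcal L=u_j\cdot\nabla_{u_j}\mathcal L$. So a GD step changes $\|u_j\|^2-a_j^2$ by at most $\eta^2$ times the squared gradient of that neuron. For all $t\le T$, it follows that
$$\sum_j\big|\|u_j\|^2-a_j^2\big|\le(1+\eta^2)E.\tag{16}$$
In particular, $\sum_{\mathcal N}|a_j|\|u_j\|\le\sum_{\mathcal N}a_j^2+C$ for every set of neurons $\mathcal N$. Call $\sum_{\mathcal N}a_j^2$ the *mass* of $\mathcal N$.

**Lemma E.1.** *Let $\theta$ be regular and flat, with $\mathcal L\le1$ and $\|\theta\|\le n$, and suppose that (16) holds. Then $|c|\le C$, and for every $m\ge3$,*
$$-\sum_ja_j\partial_{a_j}\mathcal L\le C\sqrt m\,\|g\|+C\frac{\log m}m.\tag{17}$$

*Proof.* By Cauchy–Schwarz, a set of mass at most $m$ contributes at most $\sqrt m\|g\|$ to the left side. Since $M\le n^2$, Lemma A.2 gives $V_r\ge1/C$ for all $r$.

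*Central neurons.* Call a neuron central if it is active somewhere on $J_5$. It is then active on all of $J_1$ or on all of $J_9$. By Lemma A.3(1), the central neurons have mass at most $C$. So they contribute at most $C\|g\|$ to (17), and their total output is bounded by $C$ on $[-1,1]$.

Since $V_5\ge1/C$, some input in $J_5$ has $|f_\theta|\le C$. Only central neurons are active there, so $|c|\le C$. Thus $f^{\rm cen}$, the sum of $c$ and the central neurons, satisfies $|f^{\rm cen}|\le C_0$ for a constant $C_0$.

*Other neurons.* Any other neuron that is active on the data is active only to the left of $J_5$ or only to its right. We treat the left ones; the right ones are symmetric. Say that a left neuron has length $l$ if it is active exactly at $x_1,\dots,x_l$. It then satisfies
$$\nabla_{u_j}\mathcal L=-a_jR_l,\qquad R_l=\frac1n\sum_{i\le l}y_iq_i\tilde x_i.$$
Let $N_l$ be the mass of the left neurons of length at least $l$. If $N_1<m$, we are done. Otherwise let $l_1\le l_2$ be the largest indices with $N_{l_1}\ge m$ and $N_{l_2}\ge m/2$. The neurons with length in $[l_1,l_2]$ have mass at least $m/2$. Hence some $l$ in this range satisfies
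$$\|R_l\|^2\le2\|g\|^2/m,\qquad N_l\ge m/2,\qquad N_{l+1}<m.$$

The left neurons longer than $l$ contribute at most $\sqrt m\|g\|$. On $x_1,\dots,x_l$, their output is an affine function $v\cdot\tilde x$ with $\|v\|\le m+C$. The left neurons of length at most $l$ therefore contribute
$$\frac1n\sum_{i\le l}y_iq_i\big(f_\theta(x_i)-f^{\rm cen}(x_i)-v\cdot\tilde x_i\big)\le\frac1n\sum_{i\le l}q_i(\mu_i+C_0)+C\sqrt m\|g\|.$$
For every real $\mu$,
$$\sigma(-\mu)(\mu+C_0)\le C\log m\,\big(\sigma'(\mu)+1/m\big).$$
Indeed, the left side is nonpositive for $\mu\le-C_0$. On $[-C_0,\log m]$ we have $\sigma(-\mu)\le C\sigma'(\mu)$. For $\mu\ge\log m$, the left side is at most $(\log m+C_0)/m$.

Finally, Lemma A.3(1) gives $\frac1n\sum_{i\le l}\sigma'(\mu_i)\le\lambda_G/N_l\le C/m$. This proves (17). ∎

**Proof of the theorem.** Fix $1\le t\le T$ and suppose that $\|\theta_s\|\le n$ for all $s<t$. Expand the square in the update of the output weights, apply (17), and use $\sum_{s<T}\|g_s\|\le\sqrt{ET}$. This gives
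$$\sum_ja_j(t)^2\le C\Big(1+\sqrt{mT}+\frac{T\log m}m\Big).$$
Choose $m=3+T^{1/3}(\log T)^{2/3}$. By (16) and $|c_t|\le|c_{t-1}|+\eta\le C$,
$$\|\theta_t\|^2\le C_1T^{2/3}(\log T)^{1/3}.$$
Taking $C_1\ge E$ covers $t=0$. If the constant in the theorem is large enough, the right side is less than $pn^2\le n^2$. By induction, the bound holds for all $t\le T$.

It remains to bound the loss. Suppose that $\mathcal L(\theta_T)\le p/10$. Since $\ell(1)>0.3$, at most $pn/3$ points have margin below $1$. So at least $pn/2$ alternating triples in $J_1$ have all three margins at least $1$. Then (2) gives $M\ge pn^2/2$. Hence $\|\theta_T\|^2\ge2M\ge pn^2$, a contradiction. ∎
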